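# Estimation of Conditional Tails in Fully Nonparametric Transformation Models with Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model $h(Y)=g(X)+\sigma(X)\varepsilon$ is studied with $h,g,\sigma$ and the error law all unknown. It is shown to remove the curse of dimensionality from the far tails of the conditional distribution. Suppose that $\sigma(X)$ is not constant, that the pairs $(g(x),\sigma(x))$ are not collinear, that the error hazard satisfies a growth condition, and that the conditional distribution function can be estimated uniformly with absolute error $r_n=o(\log^{-2}n)$. Then upper conditional $p$-quantiles can be estimated so that their exceedance probability has relative error of order $(np)^{-1/2}+r_n\log^2n$. This holds whenever $np\to\infty$ and $Y$ exceeds the quantile with marginal probability at least of order $p$. No differentiability of $h$ is needed. For $n^\delta\le np\le n^{-\delta}r_n^{-2}$ and under von Mises type conditions, an iterated estimator is asymptotically normal at rate $\sqrt{np}$, and its variance equals a local minimax bound. For light-tailed errors this is the variance of an oracle who knows $h,g$ and $\sigma$, provided that $\sigma(x)$ is below the maximal scale and this scale carries no mass. For regularly varying errors, the variance averaged over $X$ is exactly twice that of the oracle.

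## 1 Introduction

Let $Y$ be a real valued response and $X$ a regressor of arbitrary dimension. The heteroscedastic transformation model postulates
$$h(Y)=g(X)+\sigma(X)\varepsilon \tag{1.1}$$
with an error $\varepsilon$ that is independent of $X$. It is called fully nonparametric if the strictly increasing function $h$, the functions $g$ and $\sigma$ and the law of $\varepsilon$ are all unspecified.

Response transformations go back to Box and Cox (1964). For constant $\sigma$, nonparametric estimators of $h$ were given by Horowitz (1996), Chiappori et al. (2015) and Colling and Van Keilegom (2019). Kloodt (2020a) proved identification of (1.1). Kloodt (2020b), the starting point of this article, constructed estimators of $h$, one of which has a parametric rate on compact subsets of a half-line when $X$ is scalar.

These convergence results concern fixed compact ranges of the response, and they leave open what is gained by fitting the model. Linton et al. (2008, Section 2) objected, for the homoscedastic version, that it suffers from the same curse of dimensionality as an unrestricted conditional distribution. At central quantiles the objection is hard to dispute, because $g$ has to be estimated. It is shown here that the tails of model (1.1) behave differently.

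Write $S(y|x)=P(Y>y\,|\,X=x)$ and let $Q(p|x)$ solve $S(Q(p|x)|x)=p$. An estimator $\tilde Q$ of $Q(p|x)$ is assessed by
$$\mathcal E(\tilde Q)=\frac{S(\tilde Q|x)}{p}-1,$$
the relative error of its true exceedance probability. This loss does not depend on the scale on which $Y$ is recorded. If the conditional law is only known to depend $\beta$-smoothly on a $d$-dimensional regressor, $0<\beta\le1$, no estimator has a better worst-case rate than $(np)^{-\beta/(2\beta+d)}$.

Under (1.1) and the conditions of Appendix A, which are summarized in the abstract, the rate becomes $(np)^{-1/2}+r_n\log^2n$. The dimension enters through the central rate $r_n$, which does not deteriorate as $p\to0$. Far enough in the tail, the rate is therefore the same as if all $n$ observations had been taken at $x$. In that range the optimal asymptotic variance is also determined, for light-tailed and for regularly varying errors.

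The difficulty is that the tail of $\varepsilon$ can only be seen through the tail of $h$, and conversely. Both must be recovered up to the extreme order statistics. This is done by moving outwards from the centre in an unbounded number of steps whose errors remain summable.

Kernel estimators of extreme conditional quantiles use only the exceedances in a shrinking neighbourhood of $x$ (Daouia et al., 2013). The same holds for the kernel estimators of the scedasis function in proportional tail models (Einmahl et al., 2016; Bobbia et al., 2020). Pooling extreme residuals is well established when $h$ is *known* (Ahmad et al., 2019; Girard et al., 2021), and Wang and Li (2013) combined a power transformation with linear quantiles. No comparable result seems to be available for an unspecified $h$.

Three ingredients have precedents. Friedman (2020) estimates $h$ by matching marginal distributions when the error law is known. The alternation is in the spirit of Breiman and Friedman (1985). Recovering a scale from the group generated by a family of curves goes back to Levine (1970, 1972).

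Section 2 defines the estimators and Section 3 contains the upper and lower bounds. An example and a conclusion follow. The appendices collect the assumptions and all proofs.

## 2 The Estimator

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $X$ takes values in $\mathcal X$. Denote the density, distribution function, survival function and hazard rate of $\varepsilon$ by $f,F,\bar F$ and $\lambda=f/\bar F$. With the affine maps $A_xe=g(x)+\sigma(x)e$ one has
$$S(y|x)=\bar F(A_x^{-1}h(y)),\qquad Q(p|x)=h^{-1}(A_x\bar F^{-1}(p)).$$
The model is normalized by $A_{x_0}=\mathrm{id}$ for some fixed $x_0$, $F(0)=1/3$ and $F(1)=2/3$. Abbreviations such as $A_i=A_{X_i}$ and $\sigma_i=\sigma(X_i)$ are used, and $\langle z\rangle=\max(z,1)$.

### 2.1 Estimation in the Centre

Let $\check S$ be any estimator of $S$ with uniform absolute error $O_P(r_n)$. By itself it says nothing about probabilities below $r_n$.

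Consider all normalized models in which the transformation is an increasing homeomorphism onto $\mathbb R$ and the error distribution function is continuous and strictly increasing. Choose one whose conditional survival function minimizes the supremum distance to $\check S$ up to $1/n$. Denote its affine maps by $\hat A_x$ and its inverse transformation by $\check\ell$. Any other preliminary estimators satisfying Lemma 3.1 could be used instead.

### 2.2 Two Monotone Operations

For every set $\mathcal D\subseteq\mathcal X$ of positive probability,
$$\begin{aligned}\bar F(e)&=P\big(Y>h^{-1}(A_Xe)\,\big|\,X\in\mathcal D\big),\\ P\big(Y>h^{-1}(z)\,\big|\,X\in\mathcal D\big)&=E\big[\bar F(A_X^{-1}z)\,\big|\,X\in\mathcal D\big].\end{aligned}$$
Let $I=\{i:X_i\in\mathcal D\}$. The first identity turns a nondecreasing candidate $\ell$ for $h^{-1}$ into the residual survival function
$$\mathcal R_{\mathcal D}\ell(e)=\frac1{|I|}\#\{i\in I:Y_i>\ell(\hat A_ie)\}.$$
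The second turns a nonincreasing candidate $T:\mathbb R\to[0,1]$ for $\bar F$ into a candidate for $h^{-1}$. Fix $z_0$, put $\mathcal M_{\mathcal D}T(z)=\check\ell(z)$ for $z\le z_0$, and for $z>z_0$ put
$$\mathcal M_{\mathcal D}T(z)=\min\Big\{y\ge\check\ell(z_0):\#\{j\in I:Y_j>y\}\le\sum_{j\in I}T(\hat A_j^{-1}z)\Big\}.$$
Neither operation involves a bandwidth. The subscript is dropped if $\mathcal D=\mathcal X$.

### 2.3 Estimation of the Error Tail

Choose sets $\mathcal X_-,\mathcal X_+$ of positive probability and numbers $e_0,z_0$ with
$$\sup_{\mathcal X_-}\sigma<\inf_{\mathcal X_+}\sigma,\qquad \sup_{x\in\mathcal X_-}A_xe_0<z_0<\inf_{x\in\mathcal X_+}A_xe_0. \tag{2.1}$$
This is possible whenever $\sigma(X)$ is not constant and $g$ is bounded.

Suppose that $h$ is known up to some level. In the group $\mathcal X_-$, which has a small scale, this level corresponds to large errors, so $\bar F$ can be estimated there. In the group $\mathcal X_+$ these errors correspond to still larger responses, so $h$ can be extended. Accordingly, define
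$$\ell_0=\mathcal M_{\mathcal X_+}T_0,\qquad T_0=\mathcal R_{\mathcal X_-}\ell_0. \tag{2.2}$$
If (2.1) holds for the estimated maps, there is a $c_0>0$ with
$$\hat A_i\hat A_j^{-1}z\le z-c_0\langle z\rangle\qquad(z\ge z_0,\ X_i\in\mathcal X_-,\ X_j\in\mathcal X_+). \tag{2.3}$$
By Lemma 3.1 this occurs, with a fixed $c_0$, with probability tending to one. Then (2.2) is an explicit recursion, since $\ell_0(z)$ depends only on values of $\ell_0$ at or below $z-c_0$. Its solution is the limit of the iterates started at $\check\ell$, and hence is monotone. If (2.1) fails for the estimated maps, put $\ell_0=\check\ell$.

### 2.4 Combining the Steps

All observations are now used to set $T_{m+1}=\mathcal R\mathcal MT_m$ and
$$\hat Q_m(p|x)=\mathcal MT_m\big(\hat A_xT_m^{-1}(p)\big),\qquad T_m^{-1}(p)=\inf\{e:T_m(e)\le p\}.$$
The estimator $\hat Q_0$ already has the rate stated above. The iterations serve to make it efficient.

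## 3 Asymptotic Results

The level $p=p_n\le1/2$ may depend on $n$. Put
$$\rho_n=r_n\log^2n,\qquad\omega(q)=(nq)^{-1/2}\big\{(q/p)^{1/10}+(p/q)^{1/10}\big\}.$$
The first two results concern the components of the estimator.

**Lemma 3.1.** *Assume (A1), (A2) and (A4). For every compact $\mathcal K\subset\mathbb R$,*
$$\sup_{z\in\mathcal K}|h(\check\ell(z))-z|+\sup_{x\in\mathcal X,\,e\in\mathcal K}|\hat A_xe-A_xe|=O_P(r_n).$$

**Lemma 3.2.** *Assume (A1)–(A5) and $np\to\infty$, and fix $e_-\in\mathbb R$. Uniformly over $e\ge e_-$ with $n\bar F(e)\ge(np)^{1/4}$,*
$$\Big|\frac{T_0(e)}{\bar F(e)}-1\Big|\le O_P(1)\big\{\omega(\bar F(e))+\rho_n\big\}.$$

Both are proved in Appendix C. They lead to the first main result.

**Theorem 3.3.** *Assume (A1)–(A5) and $np\to\infty$. Then*
$$\sup\Big|\frac{S(\hat Q_0(q|x)|x)}{q}-1\Big|=O_P\big((np)^{-1/2}+r_n\log^2n\big),$$
*where the supremum extends over all $x\in\mathcal X$ and $q\in[p,1/2]$ with $P(Y>Q(q|x))\ge p$. The same bound holds for $\lambda(z)|h(\mathcal MT_0(z))-z|$, uniformly over $z\ge0$ with $P(h(Y)>z)\ge p$.*

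Neither $Y$ nor $\varepsilon$ has to belong to a max-domain of attraction. Let $\sigma_+$ be the essential supremum of $\sigma(X)$. The restriction involving $P(Y>Q(q|x))$ costs only a constant if $\sigma(x)$ stays below a fixed number smaller than $\sigma_+$, see (B.5). The same holds for all $x$ if $e\lambda(e)$ is bounded on $[1,\infty)$. In general the restriction is unavoidable, as Theorem 3.5(i) shows.

Next, suppose that $e\lambda(e)\to\alpha\in(0,\infty]$. For $\alpha=\infty$ put $V(x)=1$. For $\alpha<\infty$ put
$$c(x)=\frac{\sigma(x)^\alpha}{E\sigma(X)^\alpha},\qquad\theta=\tfrac12+\mathrm i\tau,\qquad\mu=\mu(\theta)=E\,c(X)^\theta,$$
$$V(x)=1+\frac1{2\pi}\int_{-\infty}^\infty\frac{|c(x)^\theta-\mu|^2}{1-|\mu|^2}\,\frac{d\tau}{|\theta|^2}. \tag{3.1}$$
The integral is finite because $|\mu|\le E\,c(X)^{1/2}<1$.

**Theorem 3.4.** *Assume (A1)–(A5) and $e\lambda(e)\to\alpha\in(0,\infty]$, and fix $x$. If $\alpha=\infty$, assume also $\sigma(x)<\sigma_+$ and $P(\sigma(X)=\sigma_+)=0$. Let $n^\delta\le np\le n^{-\delta}r_n^{-2}$ for some $\delta>0$, and let $m\to\infty$ with $m\le\sqrt{\log n}$. Then*
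$$\sqrt{np}\ \mathcal E\big(\hat Q_m(p|x)\big)\overset{\mathcal D}{\to}\mathcal N(0,V(x)).$$
*If $\alpha<\infty$, then $E\,V(X)=2$.*

An oracle who knows $h,g,\sigma$ and uses the empirical quantile of the $n$ errors has asymptotic variance one. For light tails, not knowing these functions thus costs nothing at the points covered by the theorem. For regularly varying tails it costs a factor of two on average, whatever $\alpha$, $\sigma$ and the law of $X$ are. The estimator does not need to know which case applies.

For the lower bounds, fix a model. Let $\mathcal P(\eta)$ consist of the models with the same $g$, $\sigma$ and law of $X$ whose transformation $\tilde h$ and continuous error density $\tilde f$ satisfy
$$|(\tilde h\circ h^{-1})'-1|\le\eta,\qquad|\tilde f/f-1|\le\eta.$$
The loss $\mathcal E$ is evaluated under the law that generates the data.

**Theorem 3.5.** *Assume (A1)–(A3), $p\to0$ and $np\to\infty$. Fix $x$ and let $\tilde Q$ be any sequence of estimators.*

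*(i) Let $f$ be continuously differentiable with $|f'|\le C\lambda f$ on $[1,\infty)$, and let $N=n\min\{p,P(Y>Q(p|x))\}\to\infty$. For some $c_0>0$,*
$$\liminf_n\sup_{\mathcal P(N^{-1/2})}P\big(|\mathcal E(\tilde Q)|\ge c_0N^{-1/2}\big)>0.$$

*(ii) The quantity*
$$\lim_{C\to\infty}\liminf_n\sup_{\mathcal P(C/\sqrt{np})}np\,E\big[\mathcal E(\tilde Q)^2\big]$$
*is at least one. It is at least (3.1) if $f$ is continuously differentiable and $ef'(e)/f(e)\to-1-\alpha$ with $\alpha\in(0,\infty)$.*

*(iii) Let $X$ have a bounded density on $[0,1]^d$, and let $0<\beta\le1$, $\eta>0$. Relax independence by allowing the conditional error densities $f(e)\{1+w(e,X)\}$, where each $w(e,\cdot)$ has $\beta$-Hölder norm at most $\eta$. Even if $h,g,\sigma,f$ are known, the supremum over this class satisfies, for some $c_0>0$,*
$$\liminf_n\sup P\big(|\mathcal E(\tilde Q)|\ge c_0(np)^{-\beta/(2\beta+d)}\big)>0.$$

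The three theorems are proved in Appendix B.

**Remark 3.6.** The quantities in (2.1) can be chosen from the data. Take a list of candidates that contains an admissible one and repeats each entry infinitely often. Select the first entry, say the $j$th, for which both sets contain at least $n/j$ observations and the estimated maps satisfy (2.1) with margin $1/j$. By Lemma 3.1, the choice lies in a fixed finite set of admissible candidates with probability tending to one. Theorems 3.3 and 3.4 remain valid, because the expansions in Section B.3 do not depend on the candidate.

## 4 An Example

Assume (A1)–(A3) and (A5). Let $X$ have a density on $\mathcal X=[0,1]^d$ that is bounded away from zero and infinity. Let $g$ and $\sigma$ be Hölder continuous of order $\beta\le1$, and let $(1+|e|)f(e)$ be bounded. Then $S(y|\cdot)$ is $\beta$-Hölder, uniformly in $y$.

Take for $\check S$ the empirical survival function within cubes of side length of order $(\log n/n)^{1/(2\beta+d)}$. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give (A4) with $r_n=(\log n/n)^{\beta/(2\beta+d)}$.

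Let $\sigma(x)<\sigma_+$ and $np=n^a$ with $0<a<1$. Up to logarithms, Theorem 3.3 gives the rate
$$n^{-\min\{a/2,\ \beta/(2\beta+d)\}}.$$
Without independence the rate is at best $n^{-a\beta/(2\beta+d)}$. The gain is thus polynomial at every such level. Theorem 3.4 covers all $a<2\beta/(2\beta+d)$, so the dimension determines where the univariate regime begins.

Tail indices can be treated as well. Suppose that $Q(q|x)=Cq^{-\gamma(x)}(1+O(q^\nu))$ as $q\to0$, with $C,\nu>0$, and take $p=n^{-1/(2\nu+1)}$. Since $y=Q(S(y|x)|x)$, Theorem 3.3 yields
$$\log_2\frac{\hat Q_0(p|x)}{\hat Q_0(2p|x)}=\gamma(x)+O_P\big(n^{-\nu/(2\nu+1)}+r_n\log^2n\big).$$
The first term is the optimal rate for a sample without regressors (Hall and Welsh, 1984).

## 5 Conclusion

Under the conditions of Appendix A, the fully nonparametric model (1.1) allows extreme observations to be pooled over all regressor values, although the scale on which they are comparable is unknown. The price of not knowing this scale has been computed exactly for light-tailed and for regularly varying errors. Lower tails are treated by changing signs.

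Collinear models, including the homoscedastic one, are not covered. The factor $\log^2n$ is not claimed to be sharp. The computation of the preliminary fit in Section 2.1 and the behaviour in finite samples remain to be studied.

## A Assumptions

**(A1)** $X$ takes values in a measurable space $\mathcal X$ and $Y$ in an open interval, which $h$ maps increasingly and homeomorphically onto $\mathbb R$. The error is independent of $X$ and has a continuous density $f>0$ on $\mathbb R$. The functions $g$, $\sigma>0$ and $1/\sigma$ are bounded and measurable.

**(A2)** $\sigma(X)$ is not almost surely constant, and the points $(g(x),\sigma(x))$, $x\in\mathcal X$, do not lie on one line.

**(A3)** For some $C$, the function $\kappa(e)=e\lambda(e)$ satisfies $\kappa(e)\le C\kappa(e')$ and $\kappa(2e)\le C\kappa(e)$ for all $1\le e\le e'$.

**(A4)** $\sup_{x,y}|\check S(y|x)-S(y|x)|=O_P(r_n)$, where $r_n\ge n^{-1/2}$ and $r_n\log^2n\to0$.

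**(A5)** The sets $\mathcal X_\pm$ have positive probability. They and the numbers $e_0,z_0$ are fixed and satisfy (2.1).

Assumption (A3) holds for normal, logistic and Student errors. It also holds whenever $\kappa$ stays between two positive constants on $[1,\infty)$. The estimator $\check S$ may use the same sample. If the choice in Section 2.1 is not measurable, outer probabilities are meant.

## B Proof of the Main Results

### B.1 Preliminaries

Put $k=np$, $Z_i=h(Y_i)$ and $\bar G(z)=P(Z_1>z)$. Let $\bar F_n$ and $\bar G_n$ be the empirical survival functions of the $\varepsilon_i$ and the $Z_i$. Replacing $Y_i$ by $Z_i$ and $\check\ell$ by $h\circ\check\ell$ leaves each $T_m$ unchanged and turns $\mathcal MT$ into $h\circ\mathcal MT$. Hence $h=\mathrm{id}$ is assumed in the proofs of Lemma 3.2 and Theorems 3.3 and 3.4.

Fix $e_-<\min\{-1,\inf_xA_x^{-1}z_0\}$. All arguments $e,z$ below range over fixed half-lines that are bounded to the left. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constants.

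By (A1) and (A3), $\langle e\rangle\lambda(e)\gtrsim1$, and $\lambda(e)\asymp\lambda(e')$ whenever $\langle e\rangle\asymp\langle e'\rangle$. Integrating $\lambda$ over $[e/2,e]$ and over $[1,e]$ gives
$$\langle e\rangle\lambda(e)+\log\langle e\rangle\lesssim1+\log(1/\bar F(e)). \tag{B.1}$$
Since $\langle A_x^{-1}z\rangle\asymp\langle z\rangle$, every mixture $K$ of the functions $\bar F\circ A_x^{-1}$ has a hazard rate $\asymp\lambda$. Therefore, for small $|t|$,
$$\big|\log K(z+t/\lambda(z))-\log K(z)\big|\asymp|t|. \tag{B.2}$$
In particular, if one such mixture is at least $1/n$ at $z$, a shift of $z$ by $O(r_n\langle z\rangle)$ changes all of them by a factor $1+O(r_n\log n)$. This controls the replacement of $A_x$ by $\hat A_x$.

Let $K_n$ be one of the following six functions, and let $K$ be its population version:

- the empirical survival function of the $\varepsilon_i$, in the whole sample or in the group $\mathcal X_-$;
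- the empirical survival function of the $Z_i$, in the whole sample or in the group $\mathcal X_+$;
- the average of the functions $\bar F\circ A_i^{-1}$, in the whole sample or in the group $\mathcal X_+$.

With $K^\sharp=\max(K,1/n)$, one has
$$|K_n-K|\le W_nK^\sharp\omega(K^\sharp)\quad\text{everywhere},\qquad W_n=O_P(1). \tag{B.3}$$
To see this, condition on the group memberships, noting that the group sizes are $\asymp n$. For the first four functions, the maximal inequality for the uniform empirical process gives $E\sup_{K\le q}|K_n-K|\lesssim\sqrt{q/n}$. Dividing by $q\omega(q)$ and summing over $q=2^jp$, $j\in\mathbb Z$, proves (B.3). The last two functions are conditional expectations of the middle two given the regressors, so Jensen's inequality applies.

Let $\Omega_W$ be the event that $W_n\le W$ and that the errors in Lemma 3.1, for a large fixed $\mathcal K$, are at most $Wr_n$. Its probability is close to one for large $W$. All arguments take place on $\Omega_W$ and for large $n$, and constants may depend on $W$.

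The function $\omega$ is a positive combination of $q^{-2/5}$ and $q^{-3/5}$, so $q\omega(q)$ is increasing and concave. Let $\mathcal T(M,a)$ be the class of nonincreasing $T:\mathbb R\to[0,1]$ with
$$|T-\bar F|\le M\bar F\omega(\bar F)+a(\bar F+p)\qquad\text{on }[e_-,\infty).$$
The proof of Lemma 3.2 gives a deterministic constant on $\Omega_W$. Using monotonicity beyond the range of that lemma, one obtains
$$T_0\in\mathcal T(C,\ C\rho_n+2k^{-3/4}). \tag{B.4}$$

**Lemma B.1.** *There is a constant $C_1$, not depending on $M$, with the following property. Let $a\ge\rho_n$, $T\in\mathcal T(M,a)$ and*
$$\eta(z)=(M+C_1)\,\omega(\bar G(z))+C_1a\big(1+p/\bar G(z)\big).$$
*If $e\ge e_-$, $z=A_xe$ and $\eta(z)$ is below a small constant depending on $M$ and $W$, then*
$$\big|\bar G(\mathcal MT(\hat A_xe))/\bar G(z)-1\big|\le\eta(z).$$

**Proof.** Put $z'=\hat A_xe$. If $z'\le z_0$, then $\mathcal MT(z')=z+O(r_n)$ and (B.2) applies. Otherwise, by (B.2) and (B.3),
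$$\tilde G:=\frac1n\sum_j\bar F(\hat A_j^{-1}z')=\bar G(z)\big\{1+O(\omega(\bar G(z))+a)\big\}.$$
By concavity, $n^{-1}\sum_jT(\hat A_j^{-1}z')$ differs from $\tilde G$ by at most $M\tilde G\omega(\tilde G)+a(\tilde G+p)$. For small $\eta(z)$, its relative deviation from $\bar G(z)$ is therefore at most
$$(M+C)\,\omega(\bar G(z))+Ca(1+p/\bar G(z)).$$
Define $z^\pm$ by $\bar G(z^\pm)=(1\mp\eta(z))\bar G(z)$. For large $C_1$, (B.3) implies
$$\bar G_n(z^+)\le\frac1n\sum_jT(\hat A_j^{-1}z')<\bar G_n(z^-).$$
Also $\check\ell(z_0)\le z'+O(r_n)\le z^+$. Hence $z^-<\mathcal MT(z')\le z^+$. $\square$

### B.2 Proof of Theorem 3.3

Put $b=k^{-1/2}+\rho_n$. By (B.4), $T_0/\bar F=1+O(b)$ on the part of $[e_-,\infty)$ where $\bar F\ge p/2$. Thus $\hat e=T_0^{-1}(q)$ satisfies $\bar F(\hat e)/q=1+O(b)$, uniformly in $q\in[p,1/2]$.

By (B.2) and the restriction on $(q,x)$, one has $\bar G(A_x\hat e)\ge p/2$. Lemma B.1 therefore applies with $\eta=O(b)$. Using (B.2) first for $\bar G$ and then for $\bar F\circ A_x^{-1}$ gives
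$$S(\hat Q_0(q|x)|x)=\bar F(\hat e)(1+O(b)).$$
The assertion about $\mathcal MT_0$ follows from Lemma B.1 with $x=x_0$ and from (B.2). $\square$

### B.3 Proof of Theorem 3.4

It is first shown that the iteration does not increase the errors. Put $\Gamma(x,e)=\bar F(e)/\bar G(A_xe)$. By independence,
$$\bar G(A_xe)\ge\bar F(e)\,P(A_Xe\ge A_xe),\qquad\text{hence}\qquad P(\Gamma(X,e)\ge t)\le1/t. \tag{B.5}$$
Let $e\to\infty$. If $\alpha<\infty$, then $\Gamma(x,e)\to c(x)$ uniformly in $x$. If $\alpha=\infty$, then $\bar F(e)/\bar F(te)\to0$ for $0<t<1$, so $\Gamma(x,e)\to0$ whenever $\sigma(x)<\sigma_+$. Since (B.5) provides uniform integrability,
$$\max\big\{E\,\Gamma(X,e)^{2/5},\,E\,\Gamma(X,e)^{3/5}\big\}\to\chi_\infty. \tag{B.6}$$
Here $\chi_\infty=\max\{\mu(2/5),\mu(3/5)\}<1$ if $\alpha<\infty$, and $\chi_\infty=0$ if $\alpha=\infty$.

Put $a_j=k^{-1/2}n^{-\delta/5}(\log n)^{2j}$. The assumptions imply $p\le n^{-\delta}$ and
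$$a_{m+1}=o(k^{-1/2}),\qquad\rho_n+k^{-3/4}+k^{-1/2}p^{2/5}=o(a_0). \tag{B.7}$$

**Lemma B.2.** *Fix $M$ and $\chi>\chi_\infty$. On $\Omega_W$, outside an event of probability $o(1)$, all $j\le m$ and $T\in\mathcal T(M,a_j)$ satisfy*
$$|\mathcal R\mathcal MT-\bar F_n|\le\chi(M+C_1)\bar F\omega(\bar F)+Ca_j(\bar F+p)\log n\qquad\text{on }[e_-,\infty).$$

**Proof.** Write $a=a_j$ and define $z_*$ by $\bar G(z_*)=ap\log n$. By (B.7), $n\bar G(z_*)\ge k^{1/4}$, so $\eta(z)\to0$ uniformly for $z\le z_*$. Fix $e$ and compare the indicators of $Z_i>\mathcal MT(\hat A_ie)$ and $Z_i>A_ie$.

Suppose that $A_ie>z_*$. By Lemma B.1 and monotonicity, both indicators vanish unless $Z_i>z_*^-$. By (B.3), at most a fraction $2ap\log n$ of the observations is affected.

Suppose that $A_ie\le z_*$. The difference of the indicators can be positive only if $Z_i$ lies between $(A_ie)^-$ and $A_ie$. It can be negative only if $Z_i$ lies between $A_ie$ and $(A_ie)^+$. These two events depend neither on $T$ nor on the preliminary fit.

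Let $H$ bound the ratio of the hazard rates of $\bar F\circ A_x^{-1}$ and $\bar G$ on these intervals. It is bounded, and for $\alpha<\infty$ it can be taken arbitrarily close to one when $e$ is large. Each of the two events has probability at most
$$(H+o(1))\,\bar F(e)\,E\big[\eta(A_Xe);\,A_Xe\le z_*\big]. \tag{B.8}$$

Insert $\bar G(A_Xe)=\bar F(e)/\Gamma(X,e)$ and fix $\chi'\in(\chi_\infty,\chi)$. By (B.6), the first summand of $\eta$ contributes at most $\chi'(M+C_1)\bar F\omega(\bar F)$ to (B.8) once $e$ exceeds a constant. For smaller $e$, its contribution is $O(k^{-1/2}p^{2/5})=o(a_0\bar F)$. On $\{A_Xe\le z_*\}$ one has $\Gamma\le n$, and (B.5) gives $E[\Gamma;\Gamma\le n]\le1+\log n$. The second summand of $\eta$ thus contributes $O(a(\bar F+p)\log n)$.

Now let $e$ run through the grid formed by $e_-$ and the larger points with $n\bar F(e)\in\mathbb N$. By Bernstein's inequality, all $O(nm)$ empirical frequencies of the above events are simultaneously at most $\chi/\chi'$ times their probabilities plus $O(\log n/n)$. Since $\log n/n=o(a_0p)$, the assertion holds on the grid.

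Over each grid cell, including the unbounded one, $\bar F_n$ varies by $O(\log n/n)$ with probability tending to one. The function $\bar F\omega(\bar F)$ varies by at most $\omega(1/n)/n=o(a_0p)$. Monotonicity of $\mathcal R\mathcal MT$ completes the proof. $\square$

Choose $\chi\in(\chi_\infty,1)$. Then choose $M$ larger than the constant in (B.4) and such that $\chi(M+C_1)+W\le M$. By (B.3), (B.4), (B.7) and induction,
$$T_j\in\mathcal T(M,a_j)\qquad\text{for all }j\le m. \tag{B.9}$$
In what follows, $e_n=\bar F^{-1}(p)$ and $\hat e=T_m^{-1}(p)$.

**The case $\alpha=\infty$.** Keep $M$ fixed and apply Lemma B.2 to $T_{m-1}$ with arbitrarily small $\chi$. This shows $T_m-\bar F_n=o_P(p/\sqrt k)$ uniformly where $p/2\le\bar F\le2p$. The uniform tail empirical process converges to a Brownian motion, so
$$\sqrt k\,(\bar F(\hat e)/p-1)=-\sqrt k\,(\bar F_n(e_n)/p-1)+o_P(1)\overset{\mathcal D}{\to}\mathcal N(0,1).$$
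Since $\sigma(x)<\sigma_+$, one has $\bar G(A_x\hat e)/p\to\infty$, and hence $\eta(A_x\hat e)=o(k^{-1/2})$. Lemma B.1 and (B.2) give $S(\hat Q_m|x)=\bar F(\hat e)(1+o_P(k^{-1/2}))$, as required.

**The case $\alpha<\infty$.** Put $t(x)=\log c(x)$ and introduce the local coordinates
$$e(s)=e_n\exp(s/\alpha),\qquad z(s)=(E\sigma(X)^\alpha)^{1/\alpha}e(s).$$
All statements about functions of $s$ are meant locally uniformly. One has $A_xe(s)=z(s+t(x)+o(1))$ uniformly in $x$, and $\bar F(e(s))\sim\bar G(z(s))\sim p\exp(-s)$. Define
$$v_T(s)=\sqrt k\Big(\frac{T(e(s))}{\bar F(e(s))}-1\Big),\qquad u_\ell(s)=\alpha\sqrt k\Big(1-\frac{\ell(z(s))}{z(s)}\Big),$$
$$\xi_n=v_{\bar F_n},\qquad\zeta_n(s)=\sqrt k\Big(\frac{\bar G_n(z(s))}{\bar G(z(s))}-1\Big).$$

Call a sequence of random functions tight if it is bounded in probability and asymptotically equicontinuous on compact sets. Both $\xi_n$ and $\zeta_n$ are rescaled uniform tail empirical processes, so they are tight. By Lindeberg's theorem they converge jointly to
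$$\xi(s)=\exp(s)\,\mathbb W\{s'>s\},\qquad\zeta(s)=\exp(s)\,\mathbb W\{s'+t(x')>s\},$$
where $\mathbb W$ is Gaussian white noise with intensity $\exp(-s')\,ds'\,P_X(dx')$.

Let $\Pi u(s)=E\,u(s+t(X))$ and $\Pi^*v(s)=E[c(X)v(s-t(X))]$. These operators preserve order and tightness. For tight sequences $v_n,u_n$, the following implications hold, also with all inequalities reversed:
$$v_T\le v_n+o_P(1)\ \Longrightarrow\ u_{\mathcal MT}\le\Pi^*v_n-\zeta_n+o_P(1), \tag{B.10}$$
$$u_\ell\le u_n+o_P(1)\ \Longrightarrow\ v_{\mathcal R\ell}\le\Pi u_n+\xi_n+o_P(1). \tag{B.11}$$

To prove (B.10), note that the weights $\bar F(A_j^{-1}z(s))/\bar G(z(s))$ converge uniformly to $c(X_j)$. They are bounded and Lipschitz in $s$, so their average is $1+O_P(n^{-1/2})$. Moreover $n^{-1/2}+r_n=o(k^{-1/2})$. Tightness and the law of large numbers give
$$\frac1n\sum_jT(\hat A_j^{-1}z(s))\le\bar G(z(s))\Big(1+\frac{\Pi^*v_n(s)+o_P(1)}{\sqrt k}\Big).$$
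On the other hand, uniformly over bounded numbers $u$,
$$\bar G_n\Big(z(s)\Big(1-\frac u{\alpha\sqrt k}\Big)\Big)=\bar G(z(s))\Big(1+\frac{u+\zeta_n(s)+o_P(1)}{\sqrt k}\Big).$$
The definition of $\mathcal M$ now yields (B.10).

To prove (B.11), suppose first that $u_\ell\le u-\iota$ for a deterministic continuous $u$ and some $\iota>0$. Then $Z_i>\ell(\hat A_ie(s))$ implies
$$\varepsilon_i>e(s)\Big(1-\frac{u(s+t(X_i))}{\alpha\sqrt k}\Big).$$
The indicator of this event minus that of $\varepsilon_i>e(s)$ has mean $\bar F(e(s))(\Pi u(s)+o(1))/\sqrt k$. It is nonzero with probability $O(p/\sqrt k)$. By Bernstein's inequality, the sum of these $n$ differences is within $k^{1/3}$ of its mean, simultaneously on a grid of mesh $1/k$, with probability tending to one. Monotonicity of $\mathcal R\ell$ and tightness of $\xi_n$ extend the resulting bound to all $s$.

For random $u_n$, tightness provides finitely many continuous functions such that, with probability at least $1-\iota$, one of them lies between $u_n+2\iota$ and $u_n+3\iota$ on the relevant compact set. Letting $\iota\to0$ proves (B.11). The reversed statements are proved in the same way.

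Fix $J$. By (B.9),
$$|v_{T_{m-J}}(s)|\le M\{\exp(2s/5)+\exp(3s/5)\}+o(1).$$
Both exponentials are eigenfunctions of $\Pi\Pi^*$ with eigenvalue $\chi_0=\mu(2/5)\mu(3/5)<1$. Apply (B.10) and (B.11) $J$ times in both directions. Up to $O(\chi_0^J)+o_P(1)$, the functions $v_{T_m}$ and $u_{\mathcal MT_m}$ then equal
$$v_n^J=\sum_{j<J}(\Pi\Pi^*)^j(\xi_n-\Pi\zeta_n)\qquad\text{and}\qquad u_n^J=\Pi^*v_n^J-\zeta_n.$$
Up to the same remainder, $\sqrt k(\bar F(\hat e)/p-1)$ equals $-v_n^J(0)$, and $\sqrt k(S(\hat Q_m|x)/\bar F(\hat e)-1)$ equals $u_n^J(t(x))$. Hence
$$\sqrt k\,\mathcal E(\hat Q_m)=u_n^J(t(x))-v_n^J(0)+O(\chi_0^J)+o_P(1). \tag{B.12}$$

The leading term converges to a Gaussian variable $\int\psi_J\,d\mathbb W$. To compute $\psi_J$, use the Fourier representation
$$\exp(s)1\{s<s'\}=\frac1{2\pi}\int\exp(\theta s+\bar\theta s')\frac{d\tau}{\bar\theta},$$
understood in $L^2$. On $\exp(\theta s)$, the operators $\Pi$ and $\Pi^*$ act as multiplication by $\mu$ and $\bar\mu$. Therefore
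$$\psi_J(s',x')=\frac1{2\pi}\int\frac{\exp(\bar\theta s')}{\bar\theta}\Big\{(c(x)^\theta\bar\mu-1)(1-\mu c(x')^{\bar\theta})\sum_{j<J}|\mu|^{2j}-c(x)^\theta c(x')^{\bar\theta}\Big\}d\tau.$$
As $J\to\infty$, the braces converge uniformly to $-\Psi(\tau,x')$, where
$$\Psi(\tau,x')=1+\frac{(c(x)^\theta-\mu)(c(x')^{\bar\theta}-\bar\mu)}{1-|\mu|^2}. \tag{B.13}$$
Now $E|c(X)^\theta-\mu|^2=1-|\mu|^2$ and $\int|\theta|^{-2}d\tau=2\pi$. By Plancherel's theorem, the variance of $\int\psi_J\,d\mathbb W$ tends to
$$\frac1{2\pi}\int E|\Psi(\tau,X)|^2\frac{d\tau}{|\theta|^2}=V(x).$$
Letting first $n$, then $J$ and finally $W$ tend to infinity in (B.12) proves the convergence. The same two identities give $EV(X)=2$. $\square$

### B.4 Proof of Theorem 3.5

Two standard facts are used.

- If two laws have $\chi^2$-divergence $O(1/n)$, the sum of the error probabilities of any test between them based on $n$ observations is bounded away from zero (Tsybakov, 2009, Theorem 2.2).
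- Let a sequence of experiments with parameter $\vartheta\in\mathbb R$ be locally asymptotically normal with information $I>0$. For any statistics $D_n$, number $b$ and truncated squared loss $l$, the supremum over finite sets $\Theta$ of $\liminf_n\max_{\vartheta\in\Theta}E_\vartheta\, l(D_n+\vartheta b)$ is at least $E\,l(\mathcal N(0,b^2/I))$ (van der Vaart and Wellner, 1996, Theorem 3.11.5).

**Perturbing the error law.** Let $w_0$ be continuous with compact support in $[0,\infty)$, $|w_0|\le1$, $\int w_0=0$ and $\int_0^1w_0\ne0$. Consider the density
$$\tilde f=f\,\{1+t\,w_0(\bar F/p)\}. \tag{B.14}$$
It has survival function $\bar F+tp\int_0^{\bar F/p}w_0$, and its $\chi^2$-divergence from $f$ is $t^2p\int w_0^2$. For $t=k^{-1/2}$ and small $c_0$, no number has loss below $c_0k^{-1/2}$ in absolute value under both laws. This proves (i) for those $n$ with $N=k$.

For (iii), replace $t$ by $b^\beta K((X-x)/b)$, where $b=k^{-1/(2\beta+d)}$ and $K$ is a sufficiently small smooth bump with $K(0)>0$. The divergence is $O(pb^{2\beta+d})=O(1/n)$, and the two losses at $x$ are separated by a multiple of $b^\beta$.

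With $t=\vartheta/\sqrt k$, the family (B.14) is locally asymptotically normal with $I=\int w_0^2$. On bounded sets, $\sqrt k\,\mathcal E$ is shifted by $\vartheta\int_0^1w_0+o(1)$. The supremum of $(\int_0^1w_0)^2/\int w_0^2$ is one, which gives the first bound in (ii).

**Perturbing the transformation.** Suppose that $N<k$ and put $z_n=h(Q(p|x))$. Take $\tilde h=\varphi\circ h$ with
$$\varphi(z)=z+N^{-1/2}K\big(\lambda(z_n)(z-z_n)\big)/\lambda(z_n),$$
where $K$ is smooth with small support, $K(0)>0$ and $|K'|\le1$.

Since $|f'|\le C\lambda f$, the conditional densities change by a factor $1+O(N^{-1/2})$. They change only on a set of probability $O(\bar G(z_n))=O(N/n)$, so the divergence is $O(1/n)$. By (B.2), $S(\cdot|x)$ changes near $Q(p|x)$ by a relative amount $\asymp N^{-1/2}$. This completes (i).

**Perturbing both.** Assume $ef'(e)/f(e)\to-1-\alpha$. Then $e\lambda(e)\to\alpha$, and the coordinates of Section B.3 can be used. For smooth compactly supported $w_1,w_2$, define
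$$\varphi_1(e(s))=e\big(s-\vartheta w_1(s)/\sqrt k\big),\qquad\varphi_2(z(s))=z\big(s-\vartheta w_2(s)/\sqrt k\big),$$
and extend both maps by the identity. The model with error survival function $\bar F\circ\varphi_1$ and transformation $\varphi_2\circ h$ belongs to $\mathcal P(C/\sqrt k)$ for some $C$.

Put $w(s,x')=w_1(s)+w_2(s+t(x'))$. The map $\varphi_1A_{x'}^{-1}\varphi_2A_{x'}$ sends $e(s)$ to $e(s-\vartheta\tilde w_n(s,x')/\sqrt k)$. Here $\tilde w_n\to w$ uniformly together with the derivative in $s$, and the supports in $s$ stay bounded. The likelihood ratio of one observation is consequently
$$1+\vartheta k^{-1/2}\{w-\partial_sw+o(1)\}$$
on an event of probability $O(p)$, and one elsewhere. Expanding its logarithm gives local asymptotic normality with
$$I=E\int(w-\partial_sw)^2(s,X)\exp(-s)\,ds.$$
On bounded sets, $\sqrt k\,\mathcal E$ is shifted by $\vartheta w(0,x)+o(1)$. The quantity in (ii) is thus at least $w(0,x)^2/I$.

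Both $w(0,x)$ and $I$ are continuous in the $H^1(\mathbb R)$-norms of $w_j(s)\exp(-s/2)$. The bound therefore extends to all $w_j$ for which these norms are finite. With $\Psi$ from (B.13), choose
$$w(s,x')=\frac1{2\pi}\int\exp(\theta s)\,\overline{\Psi(\tau,x')}\,\frac{d\tau}{|\theta|^2}.$$
This function has the required form with real $w_1,w_2$, because $\overline\Psi$ is affine in $c(x')^\theta$ with bounded coefficients that are conjugated under $\tau\mapsto-\tau$. Direct substitution gives $w(0,x)=V(x)$. Since $|1-\theta|=|\theta|$, Plancherel's theorem gives $I=V(x)$. This proves (ii). $\square$

## C Proof of the Auxiliary Lemmas

### C.1 Proof of Lemma 3.1

The fitted and the true conditional distribution functions have a supremum distance $r=O_P(r_n)$. The remaining argument is deterministic and assumes that $r$ is small.

Let $\psi=h\circ\check\ell$ and let $\hat F$ be the fitted error distribution function. Then $|F(A_x^{-1}\psi(\hat A_xw))-\hat F(w)|\le r$ for all $x,w$. Compare this with the case $x=x_0$ and use that $f$ is locally bounded away from zero. This gives $\psi(0)=O(r)$, $\psi(1)=1+O(r)$ and
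$$\psi(\hat A_x^{\pm1}w)=A_x^{\pm1}\psi(w)+O(r), \tag{C.1}$$
uniformly in $x$, as long as $\psi(w)$ stays in a compact set. The same relation holds for any fixed composition of such maps.

By (A2), there are $x_1,x_2$ whose pairs $(g,\sigma)$ are not collinear with $(0,1)$. This means that $A_{x_1}$ and $A_{x_2}$ do not commute. Their commutator, in a suitable order, is a translation by some $L>0$. The corresponding fitted commutator is a translation by some $\hat L$. Hence $\psi(w+\hat L)=\psi(w)+L+O(r)$, and in particular $\hat L>0$.

Put $\varphi(w)=\psi(w\hat L/L)$. Then $\varphi(jL)=jL+O(r)$ for every fixed integer $j$. By monotonicity, $\varphi$ and its inverse are bounded on compact sets, uniformly for small $r$.

One of the maps $A_{x_1}^{\pm1},A_{x_2}^{\pm1}$ has a slope $a<1$. In the rescaled coordinate, write its fitted counterpart as $w\mapsto\hat aw+\hat b$. By (C.1), the numbers $\hat a$, $1/\hat a$ and $\hat b$ are bounded. On compact sets, $\varphi_0=\varphi-\mathrm{id}$ satisfies
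$$\begin{aligned}\varphi_0(w+L)&=\varphi_0(w)+O(r),\\ \varphi_0(\hat aw+\hat b)&=a\varphi_0(w)+(a-\hat a)w+\text{const}+O(r).\end{aligned}$$
Comparing the second relation at $w$ and $w+L$ shows
$$\varphi_0(w'+\hat aL)-\varphi_0(w')=(a-\hat a)L+O(r),\qquad w'\in[0,L].$$
The integral of the left side over $[0,L]$ equals $\int_0^{\hat aL}\{\varphi_0(w+L)-\varphi_0(w)\}\,dw=O(r)$. Hence $\hat a=a+O(r)$.

The two relations now show that the oscillation of $\varphi_0$ on $[0,L]$ is at most $a$ times itself plus $O(r)$. Since $\varphi_0(0)=O(r)$, it follows that $\varphi_0=O(r)$ on compact sets. From $\varphi(L/\hat L)=\psi(1)=1+O(r)$ one gets $L/\hat L=1+O(r)$. Thus $\psi=\mathrm{id}+O(r)$ on compact sets. Finally, (C.1) gives $\hat A_xw=A_xw+O(r)$ there, uniformly in $x$. $\square$

### C.2 Proof of Lemma 3.2

The conventions of Section B.1 and the facts (B.1)–(B.3) are used. The indices $i$ and $j$ run over the groups $\mathcal X_-$ and $\mathcal X_+$, respectively. Put
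$$\Delta(z)=|\ell_0(z)-z|,\qquad\bar F_*(z)=\inf_{x\in\mathcal X_+}\bar F(A_x^{-1}z),\qquad q_0=k^{1/4}/n.$$
Note that $\omega(q_0)\le2k^{-1/20}\to0$. It is claimed that
$$\lambda(z)\Delta(z)\lesssim\omega(\bar F_*(z))+\rho_n\qquad\text{whenever }\bar F_*(z)\ge q_0. \tag{C.2}$$
For $z\le z_0$ one even has $\Delta(z)\lesssim r_n$. For larger $z$, induction along the recursion is used. The induction hypothesis enters only through the smallness of $\lambda\Delta$, so its constant does not affect the constants below.

**One step of the recursion.** Let $\bar F(e)\ge q_0/2$, and let $\lambda\Delta$ be small at all points $\hat A_ie$. The inequality $Z_i>\ell_0(\hat A_ie)$ says that $\varepsilon_i$ exceeds a number within $\Delta(\hat A_ie)/\sigma_i+O(r_n\langle e\rangle)$ of $e$. By (B.2) and (B.3),
$$\bar F(e+D(e))\le T_0(e)\le\bar F(e-D(e)), \tag{C.3}$$
where
$$D(e)=\max_i\frac{\Delta(\hat A_ie)}{\sigma_i}+C\Big\{r_n\langle e\rangle+\frac{\omega(\bar F(e))}{\lambda(e)}\Big\}.$$

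For $z>z_0$, apply (C.3) at $e=\hat A_j^{-1}z$. Then $T_0(\hat A_j^{-1}z)$ lies between the two values $\bar F(A_j^{-1}(z\pm D'))$, where
$$D'=\max_j\sigma_jD(\hat A_j^{-1}z)+Cr_n\langle z\rangle.$$
Average over $j$ and compare with the empirical survival function of the $Z_j$. By (B.3), this function and the average of the $\bar F\circ A_j^{-1}$ both have relative error $O(\omega(\bar F_*(z)))$ near $z$, since their common population version is at least $\bar F_*$. The constraint $y\ge\check\ell(z_0)$ contributes at most $O(r_n)$. Hence (B.2) yields
$$\Delta(z)\le\max_{i,j}\frac{\sigma_j}{\sigma_i}\Delta(\hat A_i\hat A_j^{-1}z)+C\Big\{r_n\langle z\rangle+\frac{\omega(\bar F_*(z))}{\lambda(z)}\Big\}. \tag{C.4}$$

**Summation of the errors.** Following the maximizers in (C.4) produces points $z=z^{(0)}>z^{(1)}>\dots>z^{(J)}$, where $z^{(J)}$ is the first one not exceeding $z_0$. This last point lies in a fixed compact set. By (2.3) and (B.1),
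$$J\lesssim\log n,\qquad\sum_{l<J}\langle z^{(l)}\rangle^{-1}\lesssim1.$$
At the $l$th step,
$$\frac{\sigma_j}{\sigma_i}\le\frac{\langle z^{(l)}\rangle}{\langle z^{(l+1)}\rangle}\Big(1+Cr_n+\frac C{\langle z^{(l)}\rangle}\Big).$$
The product of the factors in parentheses is bounded, and the ratios telescope. Put $\kappa_l=\langle z^{(l)}\rangle\lambda(z^{(l)})$ and $\omega_l=\omega(\bar F_*(z^{(l)}))$. It follows that
$$\lambda(z)\Delta(z)\lesssim\kappa_0r_n(J+1)+\sum_{l<J}\frac{\kappa_0}{\kappa_l}\,\omega_l.$$
The first term is $O(\rho_n)$ by (B.1).

All functions $\bar F\circ A_x^{-1}$ have hazard rates $\asymp\lambda$, so (2.3) implies
$$\log\bar F_*(z^{(l+1)})-\log\bar F_*(z^{(l)})\gtrsim\kappa_l\gtrsim1.$$
Since $q^{2/5}\omega(q)$ is nonincreasing, $\omega_l\le\omega_0\exp\{-c_1(\kappa_0+l-1)\}$ for $l\ge1$ and some $c_1>0$. As $\kappa_0\exp(-c_1\kappa_0)$ is bounded, the sum is $O(\omega_0)$. This proves (C.2).

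Finally, let $\bar F(e)\ge q_0$. If $\hat A_ie>z_0$, then (2.1) gives $e>e_0$ and $\hat A_ie\le A_xe$ for all $x\in\mathcal X_+$. Hence $\bar F_*(\hat A_ie)\ge\bar F(e)$, and (C.2) applies. If $\hat A_ie\le z_0$, then $\Delta(\hat A_ie)\lesssim r_n$. Together these give $\lambda(e)D(e)\lesssim\omega(\bar F(e))+\rho_n$. The lemma follows from (C.3) and (B.2). $\square$
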